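# Episodic Gaussian Process Learning Can Destabilize a Triple Integrator Unless the Gain Grows Polynomially

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gaussian process (GP) models are often trained on one run of a control loop and used to cancel an unknown nonlinearity in the next. Existing Bayesian guarantees for this scheme require closed-loop poles of magnitude only $\sqrt{\log N}$, where $N$ is the number of samples. We show that this is not enough, even when the prior and the noise model are correct. We consider a triple integrator with an isotropic or additive Matérn-5/2 prior and poles $-\lambda,-2\lambda,-3\lambda$, where $\lambda\to\infty$ and $\lambda=o(N^{1/12})$. For a periodic reference and a sampling time that depend on $N$ and $\lambda$, the posterior mean acquires a spurious slope of order $N^{1/12}$, which acts as positive feedback. With any prescribed probability below one, the tracking error after learning stays bounded away from zero, although it vanishes without learning. For the additive kernel the exponent is sharp: if $\lambda/N^{1/12}\to\infty$, the error vanishes for all references in a fixed box and all sampling times.

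**Index Terms**—Gaussian processes, learning control, closed-loop data, lower bounds.

## I. Introduction

A common way to control a partially known system is to learn the unknown part by Gaussian process (GP) regression [2] and subtract the posterior mean from the input [3]. The posterior variance then yields a bound on the model error, and feedback turns it into a bound on the tracking error.

Two kinds of model error bounds are in use. Frequentist bounds require a finite norm in the reproducing kernel Hilbert space (RKHS) [4]–[6], which sample paths of a Matérn prior almost surely lack [7]. Bayesian bounds assume that the function is drawn from the prior, and multiply the posterior standard deviation by a factor of order $\sqrt{\log N}$ [4], [8].

Lederer, Umlauft and Hirche [1] build an episodic method on the second kind. Their algorithm runs the controller, samples the trajectory, retrains the GP, and stops once a computed tracking certificate is small enough. Its main attraction is that the closed-loop poles need only grow like $\sqrt{\log N}$.

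However, the Bayesian bound is justified when the inputs are fixed or selected from earlier labels. The states of a closed loop are driven by the unknown function itself. Such dependence is a known source of bias in closed-loop identification [9] and in geostatistics, where it is called preferential sampling [10]. A related bias occurs in partial spline models with correlated covariates [11]. Lower bounds in nonlinear learning control, such as [12], [13], concern the amount of data. To our knowledge, none of these works determines whether the bias can destabilize a GP controller with a correct prior, or how much gain is needed to prevent this.

### A. Contribution and Structure

We answer both questions in a setting covered by [1]: a triple integrator with a Matérn-5/2 prior and poles $-\lambda,-2\lambda,-3\lambda$. The plant, kernel, domain and noise level are all fixed.

1. For the isotropic and the additive kernel, and every gain $\lambda\to\infty$ with $\lambda=o(N^{1/12})$, we construct a reference and a sampling time for which one round of learning raises the tracking error from order $1/\lambda$ to a constant. This happens with any prescribed probability below one (Theorem 2).
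2. If the gain is also at least a suitable multiple of $\sqrt{\log N}$, this run satisfies the conditions of [1, Thm. 6]. The algorithm stops after one episode with a vanishing, and false, certificate (Corollary 2).
3. For the additive kernel, a sufficiently large multiple of $N^{1/12}$ restores the tracking guarantee for all references in a fixed box (Theorem 3). The critical gain is thus of order $N^{1/12}$, with no logarithmic gap.

The failure concerns the controller itself, so widening the confidence band at the same gain does not remove it.

The intuition is as follows. During slow motion, feedback makes the position error proportional to the nonlinearity $g$ along the path. The acceleration is then proportional to $g''$, which is negatively correlated with the fine structure of $g$. Regression attributes this structure to a steep negative dependence on acceleration. Subtracting the model therefore feeds acceleration back with the wrong sign.

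Section II describes the setting and the example. Section III analyzes the training data, and Section IV the learned model. Section V derives the consequences for control, and Section VI concludes.

### B. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the $L^2(\mathbb R)$ norm. Sobolev spaces are denoted by $H^j$ and Hölder spaces by $C^r$, whose norm includes the supremum norm. For a list of points $S$, $u(S)$ is the vector of values of $u$. Unnumbered constants $c,C>0$ depend at most on the noise level $\sigma_{\rm on}$.

Limits are taken as $N\to\infty$, and $O_P,o_P$ have their usual meaning. Our example has a small fixed parameter $\varrho$. We write $Y_N=O_u(a_N)$ if for every $\delta>0$ there is an $M$, *depending only on $\delta$ and $\sigma_{\rm on}$*, with $\limsup P(|Y_N|>Ma_N)\le\delta$. In particular, an $o_P(1)$ term is $O_u(\varrho)$. Estimates for the example are understood on events whose probability tends to one.

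## II. Preliminaries and Problem Setting

We collect some identities for GP regression in Section II-A. The control problem and the example follow in Section II-B.

### A. Gaussian Process Regression

Let $X=(\mathbf x^{(0)},\dots,\mathbf x^{(N)})$ be inputs in $\mathbb X=[-2,2]^3$. The labels are $\mathbf y=f(X)+\boldsymbol\epsilon$, where $\boldsymbol\epsilon\sim\mathcal N(0,\sigma_{\rm on}^2I)$ is independent of $(f,X)$. Let $\mathcal H$ be the RKHS of the kernel $k$, and put $T\varphi=\varphi(X)$ and $\Sigma=TT^*+\sigma_{\rm on}^2I$. The GP mean is $\mu=T^*\Sigma^{-1}\mathbf y$, and

$$\sigma^2(\mathbf x)=\min_{\mathbf w}\big\{\|k(\mathbf x,\cdot)-T^*\mathbf w\|_{\mathcal H}^2+\sigma_{\rm on}^2\|\mathbf w\|^2\big\},\tag{1}$$

$$\|\mathbf u\|_*^2:=\mathbf u^T\Sigma^{-1}\mathbf u=\min_{\varphi\in\mathcal H}\big\{\|\varphi\|_{\mathcal H}^2+\sigma_{\rm on}^{-2}\|\mathbf u-T\varphi\|^2\big\}.\tag{2}$$

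The minimizer $\mathbf w(\mathbf x)$ in (1) satisfies $\mu(\mathbf x)=\mathbf w(\mathbf x)^T\mathbf y$, and the minimizer in (2) is $T^*\Sigma^{-1}\mathbf u$. These identities are algebraic, so they hold however $X$ was generated.

Let $\mu_\epsilon=T^*\Sigma^{-1}\boldsymbol\epsilon$, $Q=TT^*\Sigma^{-1}$ and $\nu=\|Q^{1/2}\boldsymbol\epsilon\|/\sigma_{\rm on}$. Then $0\preceq Q\preceq I$ and $\nu^2=\|\mu_\epsilon\|_{\mathcal H}^2+\sigma_{\rm on}^{-2}\|T\mu_\epsilon\|^2$. Using (1) and the Cauchy–Schwarz inequality, we obtain

$$\|\mu_\epsilon\|_{\mathcal H}\le\nu,\qquad|\mu_\epsilon(\mathbf x)|\le\nu\sigma(\mathbf x),\qquad E[\nu^2\mid X]=\operatorname{tr}Q=E\big[\|f^\circ(X)\|_*^2\mid X\big],\tag{3}$$

where $f^\circ$ is an independent draw from the prior.

We assume $f\sim\mathcal{GP}(0,k)$, where $k$ is the isotropic or the additive Matérn-5/2 kernel:

$$k(\mathbf x,\mathbf x')=\kappa(\|\mathbf x-\mathbf x'\|)\quad\text{or}\quad\sum_{j=1}^3\kappa(x_j-x_j'),\qquad\kappa(s)=\big(1+|s|+\tfrac{s^2}3\big)e^{-|s|}.\tag{4}$$

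The Fourier transform of $\kappa$ is $\frac{16}3(1+\omega^2)^{-3}$, so its RKHS is $H^3(\mathbb R)$. For both kernels, (1) shows that $\sigma$ is 1-Lipschitz and that $c/\sqrt N\le\sigma\le\sqrt3$.

Fix $\gamma=9/20$ and consider a line $\ell(s)=(s,v,0)$. Let $q(s)=(1+|s|)e^{-|s|}/3$ for the isotropic kernel and $q=1/3$ for the additive one. We use the following properties.

- **(K1)** The fourth derivatives of $k$ are Lipschitz. Hence $\|\varphi\|_{C^{5/2}}\le C\|\varphi\|_{\mathcal H}$ and $E|\partial_{jl}f(\mathbf x)-\partial_{jl}f(\mathbf x')|^2\le C\|\mathbf x-\mathbf x'\|$. By Kolmogorov's criterion, the local $C^{2+\gamma}$ norms of $f$ have finite second moments.
- **(K2)** On the line, the kernel is $\kappa+c_0$ with $c_0\in\{0,2\}$. Correspondingly, $f\circ\ell=g+Z$ with $g\sim\mathcal{GP}(0,\kappa)$ and $Z\sim\mathcal N(0,c_0)$.
- **(K3)** The derivatives $\partial_2$ and $\partial_3$ of $k(\ell(s),\cdot)$ vanish on the line, because $k$ is even in each coordinate difference.
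- **(K4)** We have $\|\partial_2\varphi\circ\ell\|_{H^2([-2,2])}\le C\|\varphi\|_{\mathcal H}$, because $\partial_2f\circ\ell$ has kernel $q$.
- **(K5)** The representer $\varphi_0\in\mathcal H$ of $\varphi\mapsto\partial_3\varphi(\ell(0))$ vanishes on $\{x_3=0\}$, and $\partial_3\varphi_0\circ\ell=q$.
- **(K6)** Some $\varphi_1\in\mathcal H$ equals $1$ on $\mathbb X$.

### B. Problem Formulation

The plant and the controller are

$$\dot x_1=x_2,\quad\dot x_2=x_3,\quad\dot x_3=u+f(\mathbf x),\qquad u=-\boldsymbol\theta^T\mathbf e+x_d^{(3)}-\hat f(\mathbf x).\tag{5}$$

Here $\mathbf x_{\rm ref}=(x_d,\dot x_d,\ddot x_d)$, $\mathbf e=\mathbf x-\mathbf x_{\rm ref}$ and $\mathbf e(0)=0$. The gains $\boldsymbol\theta=(6\lambda^3,11\lambda^2,6\lambda)$, with $\lambda\ge1$, place the poles at $-\lambda,-2\lambda,-3\lambda$. In the coordinates $\tilde{\mathbf e}=(\lambda^2e_1,\lambda e_2,e_3)$, the closed-loop matrix is $\lambda$ times a fixed matrix with eigenvalues $-1,-2,-3$. Therefore

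$$\|\mathbf e(t)\|\le\|\tilde{\mathbf e}(t)\|\le\frac C\lambda\sup_{t'\le t}|(f-\hat f)(\mathbf x(t'))|.\tag{6}$$

Algorithm 1 of [1] starts with $\hat f=0$, records the inputs $\mathbf x^{(i)}=\mathbf x(iT_s)$, and sets $\hat f=\mu$ for the next episode. With $\bar\sigma=\sup_t\sigma(\mathbf x_{\rm ref}(t))$, it certifies the tracking error

$$\bar\upsilon=\frac{\zeta(\sqrt\beta\,\bar\sigma+\gamma_0)}{\lambda-L_\sigma\zeta\sqrt\beta}$$

and stops when $\bar\upsilon$ is at most a target $\bar e$. The quantities in this formula are as follows:

- $\beta=2\log(M_0/\delta_0)$, where $M_0$ is the $\tau_0$-covering number of $\mathbb X$ and $\delta_0$ is the nominal failure probability;
- $\gamma_0=(L_\mu+L_f+\sqrt\beta L_\sigma)\tau_0$, where each $L$ denotes a Lipschitz constant;
- $\zeta=\|U\|\|U^{-1}\mathbf b\|$, where $U$ is a closed-loop eigenvector matrix and $\mathbf b=(0,0,1)^T$.

For some $\xi\in(0,1)$, the algorithm and [1, Thm. 6] require

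$$\gamma_0\le\sqrt\beta\,\bar\sigma,\qquad\lambda\ge\big(8\sqrt{L_{\partial k}}/\xi+L_\sigma\big)\zeta\sqrt\beta,\qquad\bar\sigma\le4\sqrt{L_{\partial k}}\,\bar\upsilon_{\rm previous}.\tag{7}$$

**The example.** Put $n=N^{1/6}$. In all episodes we use the same deterministic gain $\lambda=\lambda_N$, with

$$\lambda\to\infty,\qquad\lambda=o(\sqrt n)=o(N^{1/12}).\tag{8}$$

For $\varrho\in(0,1/2)$, define a speed $v>0$ by $v^2/\theta_1=\varrho n^{-5/2}$, and put $h=v/\lambda$. Then

$$v=o(n^{-1/2}),\qquad v/\theta_1=o(n^{-5/4}),\qquad h=o(1/n).\tag{9}$$

The reference $x_d$ scans back and forth over $[-n^{-1/2},1+n^{-1/2}]$ at speed $v$. It starts at $x_d(0)=0$ on a forward stroke. At each end it reverses during a time $n^{-1/2}/v$, following a rescaled copy of a fixed smooth, monotone, antisymmetric velocity profile. Thus $|\ddot x_d|\le Cv^2\sqrt n$, and $\mathbf x_{\rm ref}$ stays within $Cn^{-1/2}$ of the segment $\ell([0,1])$.

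With $\Pi$ the period of the reference, we sample at the times $iT_s$, $i=0,\dots,N$, where $T_s=\Pi+1/(vN)$. This gives $\mathbf x_{\rm ref}(iT_s)=\ell(i/N)$.

## III. Training Data Generated by the Closed Loop

We show that the states sampled in the first episode lie near a curve whose deviation from $\ell$ is determined by $g$. The deviation must be resolved at the length scale $1/n$. For this purpose we use the $K$-functional

$$[u]=\inf\big\{\sqrt n\,\|u_0\|_2+\|u_1\|_{H^1}/\sqrt n:\ u=u_0+u_1\big\}.$$

This is a translation invariant norm on $L^2(\mathbb R)$, and

$$[u]\le\sqrt n\|u\|_2,\qquad[p*u]\le\|p\|_{L^1}[u],\qquad[mu]\le C\|m\|_{C^1}[u].$$

A change of variable with derivative in $[1/2,2]$ changes $[u]$ by a bounded factor.

Let $F$ be $f$ multiplied by a fixed smooth, compactly supported function that equals $1$ on $\mathbb X$. Put $g_F=F\circ\ell$, so that $g_F'=g'$ on $[-2,2]$. Finally, let $\Phi(a)=a/(1-a/\theta_1)$.

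**Lemma 1.** In the first episode of the example, there are points $S=(s_0,\dots,s_N)$ and functions $z_2,z_3$, all determined by $f$, with the following properties.

(a) We have $s_0=o_P(1)$, $\max_i|N(s_{i+1}-s_i)-1|=o_P(1)$ and $\max_i\|\mathbf x^{(i)}-\ell(i/N)\|=O_P(\lambda^{-3})$. Moreover,
$$\sum_i\big\|\mathbf x^{(i)}-(s_i,\,v+z_2(s_i),\,z_3(s_i))\big\|^2=o_P(1).$$

(b) We have $\|z_2\|_{C^{1+\gamma}}=o_P(n^{-5/4})$ and $\|z_3\|_{C^\gamma}=O_P(n^{-5/2})$.

(c) We have $[g_F'']=O_u(1)$ and
$$\big[z_2-(v/\theta_1)\Phi(g_F')\big]+\big[z_3-\varrho n^{-5/2}g_F''\big]=o_P(n^{-5/2}).$$

*Proof.* **Step 1: the response to an infinite ramp.** Let $p(t)=3e^{-t}(1-e^{-t})^2$ for $t\ge0$, and $p(t)=0$ otherwise. This probability density is the impulse response of $6/((s+1)(s+2)(s+3))$, and its first two weak derivatives are integrable. Put $p_h=p(\cdot/h)/h$. For bounded $w$, define

$$W=p_h*w,\qquad\mathbf E=(W,\,vW',\,v^2W'')/\theta_1=:\mathcal K*w.$$

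Then $\|\mathcal K\|_{L^1}\le C/\lambda$.

Let $R=1+\|F\|_{C^{2+\gamma}}$. When $\lambda/R$ is large, the map $w\mapsto F(\ell+\mathcal K*w)$ is a contraction in the supremum norm. It also preserves a $C^{2+\gamma}$ ball of radius $CR$, because $\|\mathcal K*w\|_{C^{2+\gamma}}\le1$ on that ball. The ball is closed under uniform limits. The fixed point therefore satisfies $\|w\|_{C^{2+\gamma}}\le CR$, and so does $W$. The support of $w$ lies in a fixed interval.

By construction, $t\mapsto\mathbf E(vt)$ solves the error dynamics for the reference $\ell(vt)$ and the nonlinearity $F$. Define

$$\mathbf x^*=\ell+\mathbf E,\qquad s(\tau)=\tau+W(\tau)/\theta_1,\qquad s_i=s(i/N),\qquad z_j=E_j\circ s^{-1}.$$

Part (b) and the claims about $S$ follow from (9) and $\theta_1\to\infty$.

**Step 2: the samples.** By (6), the true trajectory stays in $\mathbb X$, where $F=f$. Before each sample with $i\ge1$, the reference has been a forward ramp for a time of at least $n^{-1/2}/v$. Gronwall's inequality in the coordinates $\tilde{\mathbf e}$ shows that two solutions approach each other at rate $\lambda-CR\ge\lambda/2$. Since $nh\to0$, this gives

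$$\max_{i\ge1}\|\mathbf x^{(i)}-\mathbf x^*(i/N)\|=O_P(e^{-\sqrt n}).$$

Also, $\mathbf x^{(0)}=\ell(0)$ and $\sup\|\mathbf E\|=O_P(\lambda^{-3})$. This proves (a).

**Step 3: the acceleration.** Let $u=\partial_{jl}F\circ\ell$. By (K1), $E\|u(\cdot+a)-u\|_2^2\le C|a|$. Choosing $u_1=n\int_0^{1/n}u(\cdot+a)\,da$ shows that $[u]$ has expectation at most $C$. In particular, $[g_F'']=O_u(1)$.

For $t\in[0,1]$, put $\mathbf x^t=\ell\circ s+t(0,E_2,E_3)$, so that $\mathbf x^1=\mathbf x^*$. Hölder continuity gives, uniformly in $t$,

$$[\partial_{jl}F(\mathbf x^t)-u\circ s]=O_P(n^{1/2-5\gamma/4})=o_P(1).\tag{10}$$

Differentiating $w=F(\mathbf x^*)$ twice yields

$$w''=\sum_{j,l}\partial_{jl}F(\mathbf x^*)(x_j^*)'(x_l^*)'+\nabla F(\mathbf x^*)^T(\mathcal K*w'').$$

Since $\|\mathbf E'\|_{C^1}=O_P(1/\lambda)$, we obtain $[w''-\partial_{11}F(\mathbf x^*)]\le O_P(1/\lambda)(1+[w''])$. Hence $[w'']=O_P(1)$ and $[w''-g_F''\circ s]=o_P(1)$.

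Jensen's inequality and a change of variables give

$$\|p_h*(g_F''\circ s)-g_F''\circ s\|_2^2\le\frac{12}h\iint e^{-|a-a'|/(2h)}|g_F''(a)-g_F''(a')|^2\,da\,da'=O_P(h).$$

As $nh\to0$, it follows that $[W''-g_F''\circ s]=o_P(1)$. This is the claim for $z_3$.

**Step 4: the velocity.** The functions $E_2'=vW''/\theta_1$ and $E_3'=(v^2/\theta_1)\,p_h'*w''$ are $O_P(h)$, both in the supremum norm and in $[\cdot]$. Also, $E_2$ and $E_3$ are uniformly $O_P(h)$. We have

$$w'=\partial_1F(\mathbf x^*)s'+\sum_{j=2}^3\partial_jF(\mathbf x^*)E_j',\qquad\partial_1F(\mathbf x^*)-g_F'\circ s=\sum_{j=2}^3E_j\int_0^1\partial_{1j}F(\mathbf x^t)\,dt.$$

Together with (10), these identities give $[w'-(g_F'\circ s)s']=O_P(h)$. Furthermore, $[W'-w']\le[w'']\int ap_h(a)\,da=O_P(h)$. Substituting $s'=1+W'/\theta_1$ and solving for $W'$ yields

$$[W'-\Phi(g_F'\circ s)]=O_P(h).$$

The claim for $z_2$ follows, since $vh/\theta_1=\varrho n^{-5/2}/\lambda$. ∎

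Sampling once per period serves only to keep the start-up transient out of the data. The same proof applies if all samples are taken at intervals $1/(vN)$ during one later forward stroke.

Measured by the posterior variance, these data cover the reference well.

**Corollary 1.** After the first episode of the example, $\bar\sigma=O_P(\lambda^{-3}+n^{-1/2})$.

*Proof.* By Lemma 1(a), every reference point has at least $n^5$ inputs within distance $O_P(\lambda^{-3}+n^{-1/2})$, uniformly along the reference. Use equal weights on these inputs in (1). ∎

## IV. Bias of the Learned Model

In Section IV-A we compare regression on the actual inputs with regression on the points $\ell(s_i)$. We construct approximate regression coefficients in Section IV-B and use them in Section IV-C to determine the slope of $\mu$.

### A. Comparison with Regression on a Line

Put $T_0\varphi=(\varphi\circ\ell)(S)$, $\Sigma_0=T_0T_0^*+\sigma_{\rm on}^2I$ and $\|\mathbf u\|_0^2=\mathbf u^T\Sigma_0^{-1}\mathbf u$. Property (K2) and (2), applied on the line, give

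$$\|\mathbf u\|_0\le C\|\psi\|_{H^3}+C\|\mathbf u-\psi(S)\|\qquad\text{for all }\psi\in H^3(\mathbb R).\tag{11}$$

**Lemma 2.** Suppose that $S\subset[-1,2]$ has spacings in $[1/(2N),2/N]$. Then, for $r\in\{0,\gamma,1/2,1+\gamma\}$,

$$\|u(S)\|_0\le Cn^{3-r}\|u\|_{C^r},\qquad\|u(S)\|_0\le Cn^{5/2}[u]+Cn^{3/10}\|u\|_{C^\gamma}.$$

*Proof.* In (11), let $\psi$ be the convolution of $u$ with an even mollifier of width $1/n$, and recall that $\sqrt N=n^3$.

For the first bound, we may multiply $u$ by a fixed cutoff beforehand. Then $\|u-\psi\|_\infty\le Cn^{-r}\|u\|_{C^r}$ and $\|\psi\|_{H^3}\le Cn^{3-r}\|u\|_{C^r}$.

For the second bound, every splitting $u=u_0+u_1$ gives

$$n^3\|u-\psi\|_2+\|\psi\|_{H^3}\le Cn^3\big(\|u_0\|_2+\|u_1\|_{H^1}/n\big).$$

Comparing sums with integrals gives $\|(u-\psi)(S)\|\le C\sqrt N(\|u-\psi\|_2+N^{-\gamma}\|u\|_{C^\gamma})$, and $N^{1/2-\gamma}=n^{3/10}$. ∎

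The velocity deviation need not be small in this norm. We therefore split off its leading part by defining

$$B\varphi=(v/\theta_1)\big(\Phi(g')\,\partial_2\varphi\circ\ell\big)(S),\qquad\Delta=T-T_0-B.$$

**Lemma 3.** In the example, uniformly over $\|\varphi\|_{\mathcal H}\le1$,

$$\big\|\Delta\varphi-\varrho n^{-5/2}(g''\,\partial_3\varphi\circ\ell)(S)\big\|_0=o_P(1),\qquad\|\Delta\varphi\|_0=O_u(\varrho).\tag{12}$$

Moreover, with probability tending to one, $\|\mathbf u\|_*\le2\|\mathbf u\|_0$ for all $\mathbf u$. Finally, uniformly over $\|G\|_{C^{2+\gamma}}\le1$,

$$\|G(X)-(G\circ\ell)(S)\|_0=o_P(\sqrt n).\tag{13}$$

*Proof.* By Lemma 1(a), moving each input to $(s_i,v+z_2(s_i),z_3(s_i))$ costs $o_P(1)$. Taylor's formula gives

$$\begin{aligned}\varphi(s,v+z_2,z_3)-\varphi(\ell(s))={}&z_2\,\partial_2\varphi(\ell(s))+z_3\,\partial_3\varphi(\ell(s))\\&+z_2^2\int_0^1(1-t)\,\partial_{22}\varphi(s,v+tz_2,0)\,dt+O(|z_2z_3|+z_3^2).\end{aligned}$$

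The third term has $C^{1/2}$ norm $o_P(n^{-5/2})$, and the last has supremum norm $o_P(n^{-3})$. Both contribute $o_P(1)$ by the first bound of Lemma 2. Its second bound and Lemma 1(c), applied to the first two terms, give (12).

Given $\mathbf u$, put $\mathbf c=\Sigma_0^{-1}\mathbf u$ and $\varphi=T_0^*\mathbf c$. By (K3) and (12), we have $B\varphi=0$ and $\|\Delta\varphi\|_0\le o_P(1)\|\mathbf u\|_0$. Since $\mathbf u=T\varphi+\sigma_{\rm on}^2\mathbf c-\Delta\varphi$, (2) gives

$$\|\mathbf u\|_*\le\|\mathbf u\|_0+\|\Delta\varphi\|_*.$$

The finite number $A=\sup_{\mathbf u\ne0}\|\mathbf u\|_*/\|\mathbf u\|_0$ thus satisfies $A\le1+o_P(1)A$, so $A\le2$.

For (13), the function $G(s,v+z_2,0)-G(\ell(s))$ has $C^{1+\gamma}$ norm $o_P(n^{-5/4})$. The function $G(s,v+z_2,z_3)-G(s,v+z_2,0)$ has $C^\gamma$ norm $O_P(n^{-5/2})$. By Lemma 2, they contribute $o_P(n^{3/10})$ and $O_P(n^{1/20})$, respectively. ∎

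### B. Approximate Regression Coefficients

We approximate regression on the line by a stationary filter, in the spirit of Silverman's equivalent kernel [14]. Let $L=\frac3{16}(1-\partial_s^2)^3$, which inverts convolution with $\kappa$. Let $\bar g$ be obtained from $g$ by the filter

$$\Psi(\omega)=\Big(1+\frac{3\sigma_{\rm on}^2}{16N}(1+\omega^2)^3\Big)^{-1},$$

and put $\alpha=L\bar g$. Then $g=\bar g+\sigma_{\rm on}^2\alpha/N$. Integrating the spectral densities gives

$$E\big(\bar g^{(j)}(s)\big)^2\le C\max\{1,n^{2j-5}\},\qquad0\le j\le7.\tag{14}$$

Choose $\chi\in C_c^\infty((0,1))$ with $0\le\chi\le1$ and $\chi=1$ on $[\varrho^2,1-\varrho^2]$. With $\psi=\chi\bar g$, define

$$a_i=\int_{s_i}^{s_{i+1}}L\psi\quad(0\le i<N),\qquad a_N=0.$$

**Lemma 4.** There is a constant $c_1>0$, depending only on $\sigma_{\rm on}$, such that in the example:

(a) $\|g(S)\|_0=O_u(\sqrt n)$ and $\|g(S)-\Sigma_0\mathbf a\|_0=O_u(\varrho\sqrt n)$;

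(b) $(qg'')(S)^T\mathbf a\le-c_1n^3+o_P(n^3)$;

(c) $\|B^*\mathbf a\|_{\mathcal H}=o_P(\sqrt n)$.

*Proof.* **(a)** The spacing of $S$ implies $\|u(S)\|^2\le CN\|u\|_2^2+C\|u'\|_2^2/N$. For any $\chi_1\in C_c^\infty(\mathbb R)$, (11) therefore gives

$$\|(\chi_1g)(S)\|_0^2\le C\big(\|\chi_1\bar g\|_{H^3}^2+N^{-1}\|\chi_1\alpha\|_2^2+N^{-3}\|(\chi_1\alpha)'\|_2^2\big).\tag{15}$$

The right side does not involve $S$. By (14), its expectation is at most $Cn\|\chi_1\|_2^2+O(1)$.

Take $0\le\chi_1\le1$ equal to $1$ on $[-\varrho^2,1+\varrho^2]$ and supported in $[-2\varrho^2,1+2\varrho^2]$. Then (15) proves the first claim. Applied to $\chi_1-\chi$, it also gives $\|g(S)-(\chi g)(S)\|_0=O_u(\varrho\sqrt n)$.

It remains to bound

$$(\chi g)(S)-\Sigma_0\mathbf a=\big\{\psi(S)-T_0T_0^*\mathbf a\big\}+\sigma_{\rm on}^2\big\{(\chi\alpha)(S)/N-\mathbf a\big\}.$$

Since $\psi=\kappa*L\psi$, we have

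$$\Big\|\psi-\sum_ia_i\kappa(\cdot-s_i)\Big\|_{H^3}\le C\|L\psi\|_{L^1}/N=o_P(1).$$

The constant in (K2) contributes the constant $c_0\int L\psi=\frac3{16}c_0\int\psi=O_P(1)$. So the first brace is $O_P(1)$ in $\|\cdot\|_0$.

By (14), $\|L\psi-\chi\alpha\|_2=O_P(n^{5/2})$. By Lemma 1(a), the Euclidean norm of the second brace is at most

$$CN^{-1/2}\|L\psi-\chi\alpha\|_2+CN^{-3/2}\|(\chi\alpha)'\|_2+o_P(1)N^{-1}\|(\chi\alpha)(S)\|=o_P(\sqrt n).$$

**Two auxiliary estimates.** First, $\|L\psi\|_{L^1}=O_P(n^{7/2})$ and $N^{-\gamma}=n^{-27/10}$ imply

$$\Big|u(S)^T\mathbf a-\int uL\psi\Big|\le O_P(n^{4/5})\|u\|_{C^\gamma([-1,2])}.\tag{16}$$

Second, let $V$ be $\alpha$ or $\bar g^{(5)}$, with spectral density $\mathcal S_V$, and put $Y=Vg''$. By Wick's formula and the Cauchy–Schwarz inequality for the cross spectrum, $Y-EY$ has spectral density at most $C\,\mathcal S_V*\mathcal S_{g''}$. Both $\mathcal S_{g''}$ and $|\hat\chi|^2$ are $O((1+\omega^2)^{-1})$, and this decay is preserved under convolution. Hence

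$$E\|\chi(Y-EY)\|_{H^{-1}}^2\le C\int\frac{|\hat\chi|^2*\mathcal S_{g''}*\mathcal S_V}{1+\omega^2}\,d\omega\le C_\chi\int\frac{\mathcal S_V}{1+\omega^2}\,d\omega.\tag{17}$$

By (14), this is $O(n^5)$ for $V=\alpha$ and $O(n^3)$ for $V=\bar g^{(5)}$.

**(b)** Estimates (16) and (17), together with the bound on $L\psi-\chi\alpha$, yield

$$(qg'')(S)^T\mathbf a=E\big(\alpha(0)g''(0)\big)\int q\chi+O_P(n^{5/2}).$$

Here $\int q\chi\ge c$, and

$$E\big(\alpha(0)g''(0)\big)=-\frac1{2\pi}\int\omega^2\Psi(\omega)\,d\omega\le-cn^3.$$

**(c)** Let $\|\varphi\|_{\mathcal H}\le1$ and $m=\partial_2\varphi\circ\ell$. By (K4), the functions $m'\Phi(g')$ and $m\Phi'(g')$ are $O_P(1)$ in $H^1([-1,2])$, uniformly in $\varphi$.

Up to a term with $L^2$ norm $O_P(n^{3/2})$, $L\psi$ equals $-\frac3{16}\psi^{(6)}$. Integration by parts gives

$$-\int m\Phi(g')\psi^{(6)}=-\int\big(m'\Phi(g')\big)'\psi^{(4)}+\int m\Phi'(g')\,g''\psi^{(5)}.$$

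The first integral on the right is $O_P(n^{3/2})$. In the second, replacing $\psi^{(5)}$ by $\chi\bar g^{(5)}$ costs $O_P(n^{3/2})$. The product $g''\bar g^{(5)}$ has mean zero, because the cross spectrum is odd. So (17) bounds the remaining integral by $O_P(n^{3/2})$.

Using (16) and (9), we conclude that $\|B^*\mathbf a\|_{\mathcal H}=O_P(n^{3/2}v/\theta_1)=o_P(n^{1/4})$. ∎

Parts (b) and (c) express the difference between the two deviations. To leading order, the velocity deviation is uncorrelated with the regression coefficients. The acceleration deviation is negatively correlated with them.

### C. The Spurious Slope

We can now show that the learned model is steep on a ball of fixed size around the initial state $\mathbf x_0=\ell(0)$.

**Theorem 1.** Consider either kernel in (4), and let $\delta\in(0,1)$. There are $\varrho,r,c_2,C_2>0$, depending only on $\delta$ and $\sigma_{\rm on}$, with the following property. For every gain sequence satisfying (8) and all sufficiently large $N$, the model learned from the first episode of the example satisfies

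$$\|\mu\|_{\mathcal H}\le C_2N^{1/12},\qquad\partial_3\mu(\mathbf x)\le-c_2N^{1/12}\quad\text{for all }\|\mathbf x-\mathbf x_0\|\le r,$$

with probability at least $1-\delta$.

*Proof.* By (13) with $G=F/R$, and by (K2), we have $\|f(X)-g(S)\|_0=o_P(\sqrt n)$. Lemmas 3 and 4(a) then give $\|f(X)\|_*=O_u(\sqrt n)$.

Apply (13) and (15) to an independent draw $f^\circ$ and average over that draw. By (3), this gives $\operatorname{tr}Q=O_u(n)$. Hence

$$\|\mu\|_{\mathcal H}\le\|f(X)\|_*+\nu=O_u(\sqrt n).$$

Next, $BT_0^*=0$ implies

$$\Sigma\mathbf a=\Sigma_0\mathbf a+\Delta T_0^*\mathbf a+T(B+\Delta)^*\mathbf a.$$

We have $\|T_0^*\mathbf a\|_{\mathcal H}\le\|\Sigma_0\mathbf a\|_0=O_u(\sqrt n)$. By (K3) and (12), $\|\Delta T_0^*\mathbf a\|_0=o_P(\sqrt n)$. The inequality $|\mathbf a^T\Delta\varphi|\le\|\Sigma_0\mathbf a\|_0\|\Delta\varphi\|_0$ gives $\|\Delta^*\mathbf a\|_{\mathcal H}=O_u(\varrho\sqrt n)$. Since $\|T\varphi\|_*\le\|\varphi\|_{\mathcal H}$, Lemma 4(a) and (c) yield

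$$\|f(X)-\Sigma\mathbf a\|_*=O_u(\varrho\sqrt n).\tag{18}$$

Put $\mathbf k_3=T\varphi_0$, so that $\partial_3\mu(\mathbf x_0)=\mathbf k_3^T\Sigma^{-1}\mathbf y$. By (K5), $\mathbf k_3=\Delta\varphi_0$. Therefore (12) and Lemma 4(b) give

$$\|\mathbf k_3\|_*=O_u(\varrho),\qquad\mathbf k_3^T\mathbf a\le-c_1\varrho\sqrt n+o_P(\sqrt n).$$

Conditionally on $f$, the noise term $\mathbf k_3^T\Sigma^{-1}\boldsymbol\epsilon$ is centered and has variance at most $\|\mathbf k_3\|_*^2$. Together with (18), this shows

$$\partial_3\mu(\mathbf x_0)\le\big(-c_1\varrho+O_u(\varrho^2)\big)\sqrt n.$$

The bound implicit in $O_u$ does not depend on $\varrho$. We can thus choose $\varrho$ so small that the right side is at most $-c_1\varrho\sqrt n/2$ with probability at least $1-\delta/2$ for large $N$. By (K1), $\partial_3\mu$ has Lipschitz constant at most $C\|\mu\|_{\mathcal H}$. The bound therefore extends to a ball of fixed radius, with $c_2=c_1\varrho/4$. ∎

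In particular, on this event the uniform error $\sup_{\mathbb X}|f-\mu|$ is at least of order $N^{1/12}$. The error of the untrained model $\hat f=0$ is bounded.

## V. The Critical Gain for Episodic Learning

We show in Section V-A that the spurious slope drives the state away from the reference, and in Section V-B that the certificate does not detect this. Section V-C gives a matching sufficient gain for the additive kernel.

### A. Loss of Tracking after Learning

An unstable direction does not force every trajectory to escape, since the initial state could lie near a stable manifold. We use the label noise to show that this is improbable.

**Theorem 2.** Consider system (5) with either kernel in (4), and let $\delta\in(0,1)$. There are $\varrho,c_*>0$, depending only on $\delta$ and $\sigma_{\rm on}$, such that the following holds in the example for every gain sequence with $\lambda\to\infty$ and $\lambda=o(N^{1/12})$.

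With $\hat f=0$, the error satisfies $\sup_t\|\mathbf e(t)\|=O_P(1/\lambda)$. With the model $\hat f=\mu$ learned from that episode,

$$P\Big(\sup_{0\le t\le1}\|\mathbf e(t)\|\ge c_*\Big)\ge1-\delta$$

for all sufficiently large $N$.

*Proof.* The first claim follows from (6). For the second, apply Theorem 1 with $\delta/2$.

Write $\boldsymbol\epsilon=\boldsymbol\epsilon_\perp+\bar\epsilon\mathbf 1$, where $\bar\epsilon\sim\mathcal N(0,\sigma_{\rm on}^2/(N+1))$ is independent of $(f,\boldsymbol\epsilon_\perp)$. Correspondingly, $\mu=\mu_\perp+\bar\epsilon\mu_1$, with $\mu_1=T^*\Sigma^{-1}T\varphi_1$ by (K6). Equations (1) and (2) and Corollary 1 give

$$\|\mu_1\|_{\mathcal H}\le C,\qquad|\mu_1(\mathbf x_0)-1|\le C\sigma(\mathbf x_0)=o_P(1).$$

After decreasing $r$ if necessary, we have $\mu_1\ge1/2$ on the ball $\mathbb B\subset\mathbb X$ of radius $r$ around $\mathbf x_0$, with probability tending to one.

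Put $\Lambda=c_2\sqrt n/2$ and $J_a(\mathbf x)=(f-\mu_\perp-a\mu_1)(\mathbf x)-\boldsymbol\theta^T\mathbf x$. Let $\mathcal E$ be the event that, on $\mathbb B$ and for all $|a|\le1$,

$$\mu_1\ge\tfrac12,\qquad\partial_3J_a\ge\Lambda,\qquad|\partial_2J_a|\le\Lambda^2/8,\qquad|\partial_1J_a|\le\Lambda^3/16.$$

This event depends only on $(f,\boldsymbol\epsilon_\perp)$. Since $\lambda=o(\Lambda)$ and $P(|\bar\epsilon|>1)\to0$, Theorem 1 gives $P(\mathcal E)\ge1-\delta/2-o(1)$.

Fix $(f,\boldsymbol\epsilon_\perp)$ in $\mathcal E$. Suppose that two values $a<a+\eta$ of $\bar\epsilon$ in $[-1,1]$ both give trajectories that stay in $\mathbb B$ on $[0,1]$. Let $d$ be the position of the first trajectory minus that of the second. Then

$$d'''=b_3d''+b_2d'+b_1d+\eta b_0,\qquad d(0)=d'(0)=d''(0)=0,$$

with continuous coefficients satisfying $b_0\ge1/2$, $b_3\ge\Lambda$, $|b_2|\le\Lambda^2/8$ and $|b_1|\le\Lambda^3/16$.

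The inequality $d'''>\Lambda d''/2+\eta/4$ holds at $t=0$. As long as it holds, we have $d''\ge0$, and integration gives

$$d''\ge\Lambda d'/2\ge\Lambda^2d/4\ge0.$$

Hence $|b_2d'+b_1d|\le\Lambda d''/2$, which yields the stronger inequality $d'''\ge\Lambda d''/2+\eta/2$. By continuity, this holds on all of $[0,1]$. Therefore

$$2r\ge d''(1)\ge\eta\,(e^{\Lambda/2}-1)/\Lambda.$$

So the values of $\bar\epsilon\in[-1,1]$ for which the trajectory stays in $\mathbb B$ lie in an interval of length at most $2r\Lambda/(e^{\Lambda/2}-1)$. The density of $\bar\epsilon$ is at most $C\sqrt N$, so the probability of this interval tends to zero.

During $[0,1]$, the reference moves by $v=o(1)$. A trajectory that leaves $\mathbb B$ in this time therefore has error at least $c_*=r/2$. ∎

### B. A False Certificate

The posterior variance is computed from the inputs alone, and it gives no warning of this behavior.

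**Corollary 2.** Fix $\delta_0,\xi\in(0,1)$. There is a constant $C_0$ such that the following holds in the setting of Theorem 2 whenever $C_0\sqrt{\log N}\le\lambda=o(N^{1/12})$. Run [1, Alg. 1] on the example with $\tau_0=N^{-2}$ and target $\bar e=\lambda^{-3/2}$. With probability at least $1-\delta-o(1)$, the conditions (7) hold, the algorithm stops after one episode, and the returned controller has tracking error at least $c_*$.

*Proof.* The eigenvectors $(p^{-2},p^{-1},1)^T$ for $p=-\lambda,-2\lambda,-3\lambda$ give $U^{-1}\mathbf b=(\frac12,-4,\frac92)^T$. Hence $1\le\zeta\le C$. Since $\beta$ is of order $\log N$, a large $C_0$ ensures both the gain condition and $L_\sigma\zeta\sqrt\beta\le\lambda/2$.

The bound $L_\mu\le L_k\sqrt{N+1}\,\|\Sigma^{-1}\mathbf y\|$ of [1, Lem. 1] is $O_P(N)$. Thus $\gamma_0=O_P(1/N)$. As $\bar\sigma\ge c/\sqrt N$, the first condition in (7) holds.

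Before learning, the certificate satisfies $\bar\upsilon_0\ge1/\lambda>\bar e$. After learning, Corollary 1 gives $\bar\sigma=o_P(1/\lambda)$, which proves the third condition. It also gives

$$\bar\upsilon_1=O_P\big(\sqrt{\log N}\,\lambda^{-1}(\lambda^{-3}+n^{-1/2})\big)=o_P(\lambda^{-3/2}).$$

So the algorithm stops, and Theorem 2 applies to the controller it returns. ∎

For example, $\lambda=N^{1/13}$ gives $N=\bar e^{-26/3}$. The failure thus occurs with polynomially many samples and with gains far above the logarithmic requirement.

Corollary 2 is consistent with the termination statement of [1, Thm. 6], and with the results of [1] for inputs independent of $f$. It refutes the tracking guarantee at termination, whose derivation applies the Bayesian error bound to closed-loop inputs.

### C. Sufficient Gains

For the converse, we adapt the approximation of sample paths by RKHS elements that van der Vaart and van Zanten use to prove posterior contraction [15]. It rests on two published results.

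- A Matérn-5/2 process on the unit cube in $\mathbb R^d$ satisfies $-\log P(\|f\|_\infty\le\varepsilon)\le C\varepsilon^{-2d/5}$ for $0<\varepsilon\le1$ [16]. Stationarity and the Gaussian correlation inequality [17] extend this to $[-2,2]^d$.
- Borell's inequality [18] states that $f$ lies within uniform distance $\varepsilon$ of the RKHS ball of radius $M$ with probability at least $\mathsf N\big(\mathsf N^{-1}(P(\|f\|_\infty\le\varepsilon))+M\big)$. Here $\mathsf N$ is the standard normal distribution function.

**Theorem 3.** Put $m_N=N^{1/6}$ for the additive kernel and $m_N=N^{3/8}$ for the isotropic kernel. Let $\mu$ be trained on at most $N+1$ inputs in $\mathbb X$, which may depend on $f$ arbitrarily. Assume that the label noise is independent of $f$ and of the inputs.

There is a constant $C_1$, depending only on $\sigma_{\rm on}$, with the following property. If $\lambda\ge8C_1\sqrt{m_N}$, then with probability at least $1-2e^{-m_N}$, system (5) with $\hat f=\mu$ satisfies

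$$\sup_t\|\mathbf e(t)\|\le\frac{C_1\sqrt{m_N}}\lambda\,\sup_t\sigma(\mathbf x_{\rm ref}(t))$$

for every reference with values in $[-3/2,3/2]^3$.

*Proof.* Take $\varepsilon=\sqrt{m_N/N}$. The first result gives $P(\sup_{\mathbb X}|f|\le\varepsilon)\ge e^{-Cm_N}$. In the additive case, it is applied to each of the three independent summands. By Borell's inequality, with probability at least $1-e^{-m_N}$ there is a $\varphi\in\mathcal H$ with

$$\|\varphi\|_{\mathcal H}\le C\sqrt{m_N},\qquad\sup_{\mathbb X}|f-\varphi|\le\varepsilon.$$

On this event, (2) gives $\|f(X)\|_*\le C\sqrt{m_N}$ for all designs simultaneously. By (1) and $\sigma\ge c/\sqrt N$, we also have, for $\mathbf x\in\mathbb X$,

$$|f(\mathbf x)-\mathbf w(\mathbf x)^Tf(X)|\le\sigma(\mathbf x)\|\varphi\|_{\mathcal H}+\big(1+\sqrt{N+1}\,\|\mathbf w(\mathbf x)\|\big)\varepsilon\le C\sqrt{m_N}\,\sigma(\mathbf x).$$

Given $X$, the variable $\nu$ in (3) has the same law as $\|f^\circ(X)\|_*$. Its median is therefore at most $C\sqrt{m_N}$. It is a 1-Lipschitz function of a standard Gaussian vector, so $\nu\le C\sqrt{m_N}$ with probability at least $1-e^{-m_N}$. Consequently, $|f-\mu|\le C\sqrt{m_N}\,\sigma$ on $\mathbb X$.

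Up to the first exit from $\mathbb X$, (6) and the Lipschitz continuity of $\sigma$ give, for a suitable $C_1\ge1$,

$$\sup\|\mathbf e\|\le\frac{C_1\sqrt{m_N}}{2\lambda}\big(\bar\sigma+\sup\|\mathbf e\|\big).$$

Rearranging proves the claimed bound. The bound is at most $\sqrt3/8<1/2$, so no exit occurs. ∎

Theorem 3 applies to every episode whose sampling times do not depend on its label noise. By (6), the inputs of the first episode lie in $\mathbb X$ with probability tending to one. For later episodes, this follows from the theorem itself.

For the additive kernel, Theorems 2 and 3 therefore locate the critical gain among gains $\lambda\to\infty$:

- If $\lambda/N^{1/12}\to\infty$, the error after learning tends to zero in probability, uniformly over references in $[-3/2,3/2]^3$ and over sampling times.
- If $\lambda/N^{1/12}\to0$, some such references and sampling times keep the error bounded away from zero, with any prescribed probability below one.

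For the isotropic kernel, the critical order lies between $N^{1/12}$ and $N^{3/16}$. We do not determine it.

## VI. Conclusion

GP regression on closed-loop data can mistake the response of the loop for a property of the plant. For a triple integrator with a correct Matérn-5/2 prior, this can create positive feedback of order $N^{1/12}$ while the posterior variance along the reference tends to zero. The logarithmic gain requirement of [1] must therefore be replaced by a polynomial one in the worst case. For the additive kernel, the exponent $1/12$ is exact.

The lower bound is asymptotic and concerns compensation by the posterior mean, not every learning law. Its reference depends on $N$ and $\lambda$, and its sampling time satisfies (7) but need not be the largest that does. The behavior for a fixed reference, for second-order plants, and for the largest admissible sampling time remains open.
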